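# EXACT COMPETITIVE RATIOS FOR ROUTING CONTRACTIVE LINEAR OPTIMIZERS ON SMOOTH STRONGLY CONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router trains one model and decides, after each stochastic gradient, which of $K$ optimizers performs the update. For contractive linear optimizers on a persistently excited quadratic, it can asymptotically match the terminal loss of the best fixed optimizer. We determine what remains of this guarantee on smooth strongly convex objectives with condition number $\kappa>1$, when the router sees only gradients and the noise is additive and i.i.d. with a finite fourth moment.

In the worst case over portfolios, the optimal asymptotic ratio between the router's excess loss and that of the best fixed optimizer is exactly $(\kappa+1)/2$. For unbiased optimizers, which can be at rest only at zero gradient, it is exactly $1+(1-1/K)(\sqrt\kappa-1)$. Both ratios are attained up to a dimension-free additive term $O(K/\sqrt B)$ after $B$ steps, with no model fit and no excitation assumption. The lower bounds hold at every budget, in fixed dimension, with bounded noise and persistent excitation. Vanishing regret therefore fails for objectives whose Hessians are arbitrarily close to constant. With isotropic Gaussian noise, the unbiased lower bound persists for a number of steps exponential in the dimension.

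## 1 INTRODUCTION

Comparing optimizers by separate training runs is expensive, so one would like to make the comparison inside the run that produces the model. Anonymous (2027) formalize this as routing on one irreversible trajectory. Their routers have terminal pseudo-regret at most $\widetilde O(B^{-1/2})$ against the best fixed optimizer. The guarantee assumes a quadratic objective, contractive linear optimizers, bounded noise of fixed covariance, and persistent excitation (PE).

Smooth strongly convex objectives are the obvious next class. A contractive method still forgets its initial state on them, so the router can try every candidate and observe its stationary behavior at almost no terminal cost. This raises our main question: *how close to the best fixed optimizer can a router come once the objective is no longer quadratic?*

The obstacle is that optimizers are ranked by loss values, while the router observes gradients. Recovering a loss difference requires integrating the gradient between two points. On a quadratic, the gradients at the endpoints determine this integral. In general they do not, and the router can query only where its optimizers take it. If every optimizer jumps over some region, the loss gained or shed in that region stays hidden.

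**Contributions.**

1. **Lower bounds at every budget.** For every $\kappa>1$, we construct instances on which every router has regret bounded away from zero (Theorem 2). The observed run is identical to a run on a quadratic that meets the assumptions of Anonymous (2027), in their random-PE form.
2. **Two exact ratios.** We give routers that match these lower bounds, including the constants (Theorem 1). The ratio is $(\kappa+1)/2$ for general portfolios and $1+(1-1/K)(\sqrt\kappa-1)$ for unbiased ones.
3. **Gaussian noise.** Full-support noise makes the hidden region reachable, but the unbiased lower bound survives for exponentially many steps in the dimension (Proposition 1). A constant regret over such horizons already arises for two SGD methods with blockwise learning rates (Proposition 2).

**Scope.** The ratios are worst cases over contractive linear portfolios with gradient-only feedback and i.i.d. additive noise. A particular portfolio may be easier.

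## 2 RELATED WORK

**Selection within a run.** The closest work is Anonymous (2027), whose protocol and benchmark we adopt. Their Proposition 4 shows that the better next step cannot be identified when a direction is unexplored. That example violates PE, and its loss gap decays geometrically along the run. Richman & Wüthrich (2026) select optimizers empirically, using model copies and validation values. Online policy selection (Li et al., 2023; Lin et al., 2023; Xu, 2026) gives cumulative regret bounds with access to costs.

**Limits of tuning.** Carmon & Hinder (2024), Attia & Koren (2024), and Khaled & Jin (2024) bound the cost of not knowing problem parameters. Their benchmark is the worst-case rate of a tuned method. In our lower bounds all class parameters and the noise law are known, and the benchmark is the loss on the actual objective.

Table 1: Closest results on routing from gradients.

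| Result | Objective | Excitation | Conclusion |
|---|---|---|---|
| Anonymous (2027), Theorem 1 | quadratic | required | regret at most $\widetilde O(B^{-1/2})$ |
| Anonymous (2027), Proposition 4 | quadratic | fails | next step not identifiable |
| Theorem 1 | smooth, strongly convex | not required | ratios in Eq. (2) attained |
| Theorem 2 | smooth, strongly convex | holds with high probability | ratios in Eq. (2) optimal |

**Tools.** We use the interpolation inequality of Taylor et al. (2017). Its consequence in Eq. (7) bounds the asymmetry of Bregman divergences, a quantity studied by Bauschke et al. (2017), Kindermann (2018), and Nilsson & Giselsson (2025). We claim no novelty for that inequality. The statistic $\langle x,g\rangle$ appears in the stationarity relations of Yaida (2019). Altering a function away from the query points is the classical method of Nemirovski & Yudin (1983). Our lower bounds additionally need portfolios that keep every router out of the altered region and leave nothing to gain from switching.

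## 3 ROUTING BEYOND QUADRATICS

**Protocol.** A portfolio consists of known matrices $C$ and $(A_i,D_i)_{i\in[K]}$, with $K\ge2$, and an initial state $z_0$. For $q=0,\dots,B-1$,

$$x_q=Cz_q,\qquad g_q=\nabla f(x_q)+\xi_q,\qquad z_{q+1}=A_{i_q}z_q-D_{i_q}g_q. \tag{1}$$

A router chooses $i_q$ from $g_0,\dots,g_q$ and private randomness. It may depend on $B$, on the portfolio, and on known constants $0<\mu<L$. We write $\kappa=L/\mu$ and $R=\sqrt\kappa$.

**Benchmark.** Let $x^\star$ minimize $f$, and put $f^\star=f(x^\star)$. The router's excess loss is $\mathcal E_B=\mathbb Ef(x_B)-f^\star$. Let $\mathcal E_B^\star$ be the smallest excess loss among the $K$ fixed methods, each run for $B$ steps from $z_0$. The pseudo-regret is $\mathcal E_B-\mathcal E_B^\star$.

**Assumption 1 (Objective, noise, and stability).**

(i) The function $f$ is $C^2$, with $\mu I\preceq\nabla^2f\preceq LI$ and $\|\nabla f(0)\|\le G$.

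(ii) The $\xi_q$ are i.i.d., with mean zero and $\mathbb E\|\xi_q\|^4\le W^4$.

(iii) For every $i$ and every symmetric $H$ with $\mu I\preceq H\preceq LI$, we have $\|A_i-D_iHC\|_{\rm op}\le\rho<1$.

**Unbiased portfolios.** Call method $i$ *unbiased* if $A_iz-D_ig=z$ implies $g=0$, and call a portfolio unbiased if all its methods are. SGD, heavy ball, and Nesterov's method have this property, also with invertible preconditioners. SGD with weight decay does not.

Our two ratios are

$$r_{\rm all}=\frac{\kappa+1}{2},\qquad r_{\rm unb}=1+\Big(1-\frac1K\Big)(\sqrt\kappa-1). \tag{2}$$

## 4 METHODS AND GUARANTEES

**Comparison matrices.** Our routers estimate the stationary mean of

$$\Psi(x,g)=(x,\ g,\ \langle x,g\rangle,\ \|g\|^2)$$

under each method. Given tuples $\theta_i=(\bar x_i,\bar g_i,V_i,S_i)$ of this form, put $\alpha=(L-\mu)/(8\mu L)$ and $\ell_i=[V_i]_+/(R+1)$, where $[t]_+=\max\{t,0\}$. Define

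$$\begin{aligned}
M^{\rm all}_{ij}(\theta)&=\tfrac12\big(V_i-V_j+\langle\bar g_j,\bar x_i\rangle-\langle\bar g_i,\bar x_j\rangle\big)+\alpha(S_i-S_j)-2\alpha\langle\bar g_i,\bar g_j\rangle,\\
M^{\rm unb}_{ij}(\theta)&=\big(R-(R-1)\mathbf 1\{i=j\}\big)\ell_i-r_{\rm unb}\ell_j.
\end{aligned} \tag{3}$$

In what follows, $(M,r)$ denotes $(M^{\rm all},r_{\rm all})$ in the general case and $(M^{\rm unb},r_{\rm unb})$ in the unbiased case.

> **Algorithm 1: Randomized commit**
>
> 1. **Calibrate.** Run each method in turn for $n=\lfloor B/(2K)\rfloor$ consecutive steps. Let $\widehat\theta_i$ be the average of $\Psi(x_q,g_q)$ over the steps of method $i$.
> 2. **Hedge.** Find a probability vector $p$ with $\sum_ip_iM_{ij}(\widehat\theta)\le0$ for every $j$.
> 3. **Commit.** Draw one method from $p$ and use it for all remaining steps.

Step 2 is a linear program that is always feasible (Lemma 2). In the unbiased case, the router stores only $K$ scalar averages.

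### 4.1 Main result

**Theorem 1 (Upper bounds).** *Under Assumption 1, in both the general and the unbiased case, Algorithm 1 satisfies*

$$\mathcal E_B\le r\,\mathcal E_B^\star+\frac{\Gamma K}{\sqrt B}\qquad\text{for all }B\ge K^2. \tag{4}$$

*The constant $\Gamma$ depends only on $\mu,L,\rho,G,W,\|z_0\|,\|C\|_{\rm op}$, and $\max_i\|D_i\|_{\rm op}$.*

**Theorem 2 (Matching lower bounds).** *Fix $0<\mu<L$, $K\ge2$, and $\epsilon>0$. In both the general and the unbiased case, there are a portfolio, a noise law, and finitely many $C^\infty$ objectives satisfying Assumption 1, and a constant $c>0$, with the following property. For every $B\ge1$ and every router, one of these objectives has*

$$\mathcal E_B\ge(r-\epsilon)\,\mathcal E_B^\star\qquad\text{and}\qquad\mathcal E_B^\star\ge c. \tag{5}$$

*The dimension is $2$ in the general case and $K+1$ in the unbiased case. The noise is bounded and has positive definite covariance. On all the objectives, every router sees exactly the gradients it would see on one fixed quadratic. Round-robin calibration of length $m$ is persistently exciting except with probability $O(e^{-cm})$.*

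Here PE means that $\sum_{q<m}\phi_q\phi_q^\top\succeq c'mI$ for a constant $c'>0$, where $\phi_q=(x_q^\top,1)^\top$.

**Discussion.** Together, the theorems show that $r$ is the smallest constant for which a guarantee $\mathcal E_B\le r\mathcal E_B^\star+o(1)$, uniform over the objectives, is possible for every portfolio of the given type. Both ratios exceed one whenever $\kappa>1$. No test on the trajectory can detect the failure, since the data agree exactly with a quadratic. Ranking methods by mean squared gradient norm gives the elementary ratio $\kappa$. Only a factor below two can be saved over this in general, whereas unbiasedness reduces the order to $\sqrt\kappa$.

**Full-support noise.** Theorem 2 uses discrete noise. The next two results show that the obstruction also occurs with Gaussian noise.

**Proposition 1 (Gaussian noise).** *Fix $0<\mu<L$, $K\ge2$, and $\epsilon>0$. There is $c>0$ such that the following holds for every sufficiently large multiple $d$ of $K$. There are an unbiased portfolio, isotropic Gaussian noise, and $K$ objectives on $\mathbb R^d$ satisfying Assumption 1 such that, for every router and every $1\le B\le e^{cd}$, Eq. (5) holds on one of them with $r=r_{\rm unb}$. The quantities that determine $\Gamma$ do not depend on $d$.*

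**Proposition 2 (Two blockwise learning rates).** *Split $x\in\mathbb R^{2N}$ into two equal blocks. Let method $i\in\{1,2\}$ be SGD with step $1$ on block $i$ and step $1/2$ on the other block. Let $x_0=0$ and $\xi_q\sim\mathcal N(0,I/N)$. There is a universal $c>0$ such that, for every $0<\epsilon\le1/4$ and all sufficiently large $N$, there are two $C^\infty$ objectives with $\|\nabla^2f-I\|_{\rm op}\le\epsilon$ and the following property. For every router and every $1\le B\le e^{c\epsilon^2N}$, the pseudo-regret on one of them is at least $c\epsilon$.*

**Proof sketch.** Let $J_i$ be the stationary excess loss of method $i$. Convex interpolation gives $J_i-rJ_j\le M_{ij}(\theta)$ at the true moments. Thus Step 2 hedges against all rankings consistent with these moments, and only the estimation error remains.

For the lower bounds, we add smooth steps to a quadratic and place their slopes in regions that all methods jump over. The steps change the losses and leave every observed gradient unchanged. Up to a small error, the effect of routing on the terminal loss depends only on the last method used, so the router must guess the favored method. The extremal base curvature is the harmonic mean of $\mu$ and $L$ in the general case and their geometric mean in the unbiased case. Appendices A and B contain the proofs.

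## 5 LIMITATIONS AND CONCLUSION

The portfolios in Theorem 2 are designed for the lower bound, and the unbiased one uses shared memory. Proposition 2 treats ordinary memoryless methods but does not give their exact ratio. The Gaussian results do not address $B\to\infty$ in fixed dimension. The upper bounds use i.i.d. noise, and we do not claim that their additive term is optimal. Within this setting, the price of leaving quadratics is determined exactly, and it is a constant factor that no training budget removes.

## A PROOF OF THE UPPER BOUNDS

### A.1 Comparing losses through gradients

For $f$ as in Assumption 1, put $u=x-y$ and $v=\nabla f(x)-\nabla f(y)$. Taylor et al. (2017, Theorem 4) show that

$$f(x)-f(y)-\langle\nabla f(y),u\rangle\ \ge\ \frac{\|v\|^2-2\mu\langle u,v\rangle+\mu L\|u\|^2}{2(L-\mu)}. \tag{6}$$

We also use the standard bounds $\|\nabla f(x)\|^2/(2L)\le f(x)-f^\star\le\|\nabla f(x)\|^2/(2\mu)$.

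**Lemma 1 (Two comparisons).** *For all $x,y$, with $g=\nabla f(x)$ and $g'=\nabla f(y)$,*

$$\frac{\langle g,x-x^\star\rangle}{R+1}\le f(x)-f^\star\le\frac{R\,\langle g,x-x^\star\rangle}{R+1}, \tag{7}$$

$$f(x)-f^\star-r_{\rm all}\big(f(y)-f^\star\big)\le\tfrac12\langle g+g',x-y\rangle+\alpha\big(\|g\|^2-\|g'\|^2-2\langle g,g'\rangle\big). \tag{8}$$

*Proof.* Since $\|v\|^2+\mu L\|u\|^2\ge2\mu R\langle u,v\rangle$, the right side of Eq. (6) is at least $\langle u,v\rangle/(R+1)$. The left side and its version with $x,y$ exchanged sum to $\langle u,v\rangle$. Each is therefore also at most $R\langle u,v\rangle/(R+1)$. Taking $y=x^\star$ gives Eq. (7).

The exchanged version of Eq. (6) can be written as

$$f(x)-f(y)-\tfrac12\langle g+g',u\rangle\le\frac{(L+\mu)\langle u,v\rangle-\|v\|^2-\mu L\|u\|^2}{2(L-\mu)}.$$

The maximum of the right side over $u$ is $\alpha\|v\|^2$. Subtracting $(r_{\rm all}-1)(f(y)-f^\star)\ge2\alpha\|g'\|^2$ gives Eq. (8). □

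**Lemma 2 (Feasibility).** *For every $\theta$ and either matrix in Eq. (3), some probability vector $p$ satisfies $\sum_ip_iM_{ij}(\theta)\le0$ for all $j$.*

*Proof.* The matrix $M^{\rm all}$ is an antisymmetric matrix minus a Gram matrix. By the minimax theorem over probability vectors,

$$\min_p\max_{p'}p^\top M^{\rm all}p'=\max_{p'}\min_pp^\top M^{\rm all}p'\le\max_{p'}p'^\top M^{\rm all}p'\le0.$$

For $M^{\rm unb}$, the required inequalities are

$$R\sum_ip_i\ell_i\le\big(r+(R-1)p_j\big)\ell_j\qquad(j\in[K]).$$

If some $\ell_i$ is zero, put all mass on it. Otherwise set $p_i=[t/\ell_i-r]_+/(R-1)$, with $t>0$ chosen so that $\sum_ip_i=1$. The right side above is then at least $t$, with equality when $p_j>0$. By concavity of $s\mapsto s/(r+(R-1)s)$,

$$R\sum_ip_i\ell_i=tR\sum_i\frac{p_i}{r+(R-1)p_i}\le\frac{tR}{r+(R-1)/K}=t.\qquad\square$$

### A.2 Estimation on one trajectory

Below, $\Gamma$ may change from line to line, with the dependence allowed in Theorem 1. Put $c_D=\max_i\|D_i\|_{\rm op}$ and $\zeta=\|z_0\|+c_D(G+W)/(1-\rho)$.

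**Lemma 3 (Stationary moments).** *Under Assumption 1, every router has $\|z_q\|_{L^4}\le\zeta$, and each method has a stationary law obeying the same bound. Let $J_i$ and $\theta_i$ be the stationary means of $f(x)-f^\star$ and $\Psi(x,g)$ under method $i$. Then:*

*(a) After $t$ steps of method $i$ from a state $z$, the expected excess loss is within $\Gamma(1+\|z\|^2)\rho^t$ of $J_i$.*

*(b) The calibration averages satisfy $\mathbb E\|\widehat\theta_i-\theta_i\|^2\le\Gamma/n$.*

*Proof.* The map $z\mapsto A_iz-D_i(\nabla f(Cz)+\xi)$ has Jacobian norm at most $\rho$. Hence $\|z_{q+1}\|\le\rho\|z_q\|+c_D(G+\|\xi_q\|)$ for any choice of $i_q$, and Minkowski's inequality gives the moment bound. The transition of a fixed method is a contraction in the complete 4-Wasserstein space. It therefore has a stationary law, to which the same moment recursion applies.

Regard $f(Cz)$ and $\Psi(Cz,\nabla f(Cz)+\xi)$ as functions $F$ of $y=(z,\xi)$. Since $\nabla f$ is $L$-Lipschitz and $\|\nabla f(0)\|\le G$, both satisfy

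$$\|F(y)-F(y')\|\le\Gamma(1+\|y\|+\|y'\|)\,\|y-y'\|. \tag{9}$$

Couple a run of method $i$ to a stationary copy with an independent initial state and the same noise. Their distance contracts by $\rho$ at each step, so Eq. (9) gives (a).

For (b), Eq. (9) and Hölder's inequality show that passing to the stationary copy changes the sum of the $n$ values of $\Psi$ by at most $\Gamma\sum_t\rho^t$ in $L^2$. The stationary sum has mean $n\theta_i$ and depends on $n+1$ independent variables, namely the initial state and the noises. Resampling one of them changes $y$ by at most $\Gamma\rho^{[t-1]_+}$ in $L^4$ after $t$ further steps. It thus changes the sum by at most $\Gamma$ in $L^2$.

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds a variance by half the sum of the expected squared resampling changes. Applying it to each coordinate and adding bounds the total variance of the sum by $\Gamma n$. Dividing by $n^2$ proves (b). □

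### A.3 Proof of Theorem 1

We first show that

$$J_i-rJ_j\le M_{ij}(\theta)\qquad\text{for all }i,j. \tag{10}$$

In the general case, average Eq. (8) over independent stationary query points of methods $i$ and $j$. The current noise is centered and independent of the query point. It therefore does not affect $\bar g_i$ or $V_i$, and its contribution cancels in $S_i-S_j$. This gives Eq. (10).

In the unbiased case, the stationary mean state satisfies $\bar z_i=A_i\bar z_i-D_i\bar g_i$, so $\bar g_i=0$. Hence $V_i=\mathbb E\langle\nabla f(x),x-x^\star\rangle$, and Eq. (7) gives $\ell_i\le J_i\le R\ell_i$. This proves Eq. (10) for $i\ne j$. For $i=j$, use $(1-r)J_j\le(1-r)\ell_j$.

Let $\Delta=\max_i\|\widehat\theta_i-\theta_i\|$. Since $n\ge B/(4K)$, Lemma 3(b) gives $\mathbb E\Delta^2\le\Gamma K^2/B$. Since $\|\theta_i\|\le\Gamma$, each entry of $M(\widehat\theta)-M(\theta)$ has absolute value at most $\Gamma(\Delta+\Delta^2)$. For $B\ge K^2$, Step 2 and Eq. (10) therefore yield

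$$\mathbb E\sum_ip_iJ_i\le r\min_jJ_j+\Gamma K/\sqrt B.$$

At least $B/2$ steps remain after calibration. Applying Lemma 3(a) conditionally gives $\mathcal E_B\le\mathbb E\sum_ip_iJ_i+\Gamma\rho^{B/2}$. It also gives $\min_jJ_j\le\mathcal E_B^\star+\Gamma\rho^B$. These bounds prove Eq. (4). □

**Remark 1 (Nearly quadratic objectives).** Eq. (7) is invariant under linear changes of variables. Suppose that, in addition to Assumption 1, $H_0\preceq\nabla^2f\preceq\kappa_0H_0$ for an unknown $H_0\succ0$ and a known $\kappa_0>1$. The unbiased router run with $R=\sqrt{\kappa_0}$ then satisfies Theorem 1 with $\kappa_0$ in place of $\kappa$.

## B PROOF OF THE LOWER BOUNDS

Throughout, runs on different objectives share the same noise and the same private randomness. They coincide for as long as the gradients at their query points agree.

### B.1 Smooth steps

**Lemma 4 (Hidden height).** *Let $\mu<\lambda<L$ and*

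$$0<h<h_\lambda:=\frac{(L-\lambda)(\lambda-\mu)}{2(L-\mu)}.$$

*There are $\delta\in(0,1/4)$ and $C^\infty$ functions $\psi_\pm$ that equal $0$ on $(-\infty,\delta]$, equal $\pm h$ on $[1-\delta,\infty)$, and satisfy $\mu\le\lambda+\psi_\pm''\le L$.*

*Proof.* Put $b=\sqrt{h/h_\lambda}$ and $\delta=(1-b)/4$. Take the tent function supported on $[(1-b)/2,(1+b)/2]$ that rises with slope $L-\lambda$ and falls with slope $\mu-\lambda$. Its area is $b^2h_\lambda=h$. Convolve it with a smooth probability density supported in $[-\delta,\delta]$, and let $\psi_+$ be the primitive vanishing at $0$. Set $\psi_-(t)=\psi_+(1-t)-h$. □

### B.2 Theorem 2 for general portfolios

**Construction.** Put $\lambda=2\mu L/(\mu+L)$ and $a=\lambda^2/(8L)$, so that $h_\lambda=(\kappa-1)a$. Take $h,\delta,\psi_+$ from Lemma 4 and $0<\tau\le\delta$. Set $\eta=\tau/(2L)$ and $Y=2/(\eta\lambda\tau)$. For $x=(y,t)\in\mathbb R^2$, define

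$$\varphi(t)=\tfrac\lambda2t^2+\psi_+(t+\tfrac12),\qquad f_\pm(y,t)=\tfrac\lambda2(y-Y)^2+\varphi(\pm t).$$

The noise coordinates are independent uniform signs times $\lambda\tau/2$. For $\sigma=\pm1$, let $\Pi_\sigma$ be the orthogonal projection onto the span of $(Y,\sigma/2)$. With $C=I$, method $\sigma$ is

$$x^+=\Pi_\sigma x-\eta g,$$

which is SGD with weight decay along one direction. For $K>2$, repeat these methods. Start at $(Y,1/2)$. The symmetric matrix $\Pi_\sigma-\eta H$ has spectrum in $[-\eta L,1-\eta\mu]$, so Assumption 1 holds with $\rho=1-\eta\mu$.

**Reachable states.** Let $U_\sigma=\{|y-Y|\le\tau,\ |t-\sigma/2|\le\tau\}$ and $U=U_+\cup U_-$. On $U$, both objectives have gradient $\lambda(y-Y,t)$, which is the gradient of a quadratic. We claim that method $\sigma$ maps $U$ into $U_\sigma$.

For $x\in U$, write $\Pi_\sigma x=k(Y,\sigma/2)$. Then

$$\Big|k-\frac yY\Big|=\frac{|\sigma t/2-y/(4Y)|}{Y^2+1/4}\le\frac1{Y^2}.$$

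The coordinates of $\Pi_\sigma x$ are thus within $1/Y$ of $y$ and $\sigma/2$, respectively. This error and the noise together contribute at most $\eta\lambda\tau$ to each coordinate of $x^+$. Hence

$$|y^+-Y|\le(1-\eta\lambda)\tau+\eta\lambda\tau=\tau,\qquad|t^+-\sigma/2|\le\eta\lambda+\eta\lambda\tau\le\tau.$$

This proves the claim, so every router has the same run on $f_+$ and $f_-$.

**Losses.** Put $a'=\varphi(-1/2)-\min\varphi$. We have $\varphi'(\pm1/2)=\pm\lambda/2$ and $\varphi(1/2)=\varphi(-1/2)+h$. The standard gradient bounds therefore give $a\le a'$ and $a'+h\le\kappa a$. On $U$,

$$\big|f_\pm(x)-f_\pm^\star-a'-h\mathbf 1\{\pm t>0\}\big|\le\lambda\tau.$$

For every router, the average of $\mathcal E_B$ over the two objectives is at least $a'+h/2-\lambda\tau$. On each objective, one fixed method ends on the lower side, so $|\mathcal E_B^\star-a'|\le\lambda\tau$.

As $h\uparrow(\kappa-1)a$, we have $a'\to a$ and $1+h/(2a')\to r_{\rm all}$. Choosing first $h$ and then $\tau$ proves Eq. (5). Appendix B.4 verifies PE.

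### B.3 Theorem 2 for unbiased portfolios

From now on let $\lambda=\sqrt{\mu L}$, so that $h_\lambda=\frac\lambda2\cdot\frac{R-1}{R+1}$. As $h\uparrow h_\lambda$,

$$\frac\lambda2-h\to\frac{\lambda}{R+1}>0,\qquad\frac{\lambda/2+h-2h/K}{\lambda/2-h}\to R-\frac{R-1}{K}=r_{\rm unb}. \tag{11}$$

Our methods add a transient displacement to a slow SGD iterate. The state is $(w,v,u)\in(\mathbb R^d)^3$. Given $\eta,\beta>0$, $\gamma=\sqrt{\beta/\eta}$, $\chi\in\{0,1\}$, and matrices with $\|Q_i\|_{\rm op}\le1$, the query point is $x=w+\gamma v$ and method $i$ is

$$w^+=w-\eta(g-\lambda\gamma v),\qquad v^+=-Q_i(\eta\gamma g-\chi u/2),\qquad u^+=2\eta\gamma g. \tag{12}$$

Write $u_0=2\eta\gamma g_{-1}$. Then

$$x_{q+1}=w_{q+1}-\beta Q_{i_q}(g_q-\chi g_{q-1}), \tag{13}$$

and, whenever $\nabla f(x_q)=\lambda x_q$,

$$w_{q+1}=(1-\eta\lambda)w_q-\eta\xi_q. \tag{14}$$

The correction $\lambda\gamma v$ in Eq. (12) makes Eq. (14) independent of the router. Without it, a router that sees the gradient could select displacements of one sign and steer $w$.

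**Lemma 5 (Stability).** *If $\eta\le1/L$ and $\beta\le\mu/(24L^2)$, the methods in Eq. (12) are unbiased and satisfy Assumption 1(iii) with $\rho^2=1-\eta\mu/2$.*

*Proof.* At a fixed point, $g=\lambda\gamma v=-(1-\chi)\lambda\beta Q_ig$. Since $\lambda\beta<1$, this forces $g=0$.

For contraction, substitute $g=H(w+\gamma v)$. Then $\|w^+\|\le(1-\eta\mu)\|w\|+\eta\gamma L\|v\|$, and convexity of the square gives

$$\|w^+\|^2\le(1-\eta\mu)\|w\|^2+(\beta L^2/\mu)\|v\|^2.$$

Also,

$$\|v^+\|^2+\|u^+\|^2\le6\eta\beta\|g\|^2+\tfrac12\|u\|^2\le12\eta\beta L^2\|w\|^2+12\beta^2L^2\|v\|^2+\tfrac12\|u\|^2.$$

In the sum, the coefficient of $\|w\|^2$ is at most $1-\eta\mu/2$. The other two coefficients are at most $1/2\le1-\eta\mu/2$. □

**Construction.** Let $d=K+1$, with coordinates $x^0,\dots,x^K$ and basis vectors $\mathbf e_0,\dots,\mathbf e_K$. Take $h,\delta,\psi_\pm$ from Lemma 4. For $j\in[K]$, define

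$$f_j(x)=\tfrac\lambda2\|x\|^2+\psi_-(|x^j|)+\sum_{i\in[K]\setminus\{j\}}\psi_+(|x^i|). \tag{15}$$

These functions are $C^\infty$, have Hessians between $\mu I$ and $LI$, and have minimum $0$ at the origin. Let $0<\tau\le\delta/2$, and use Eq. (12) with

$$Q_i=\mathbf e_i\mathbf e_0^\top,\qquad\chi=1,\qquad\beta=\frac{\mu}{24L^2},\qquad\eta=\min\{\tau/L,\ \lambda\beta^2\tau\}.$$

The noise coordinates are independent uniform signs, scaled by $1/(2\beta)$ in coordinate $0$ and by $\lambda\tau/K$ in the others. Start from $w_0=v_0=0$, with the conventions $w_{-1}=0$ and $g_{-1}=\xi_{-1}=\mathbf e_0/(2\beta)$. Put

$$k_q=\beta(\xi_q^0-\xi_{q-1}^0)\in\{-1,0,1\}.$$

Then $\mathbb E|k_q|=1/2$ for every $q\ge0$.

**Reachable states.** Let $x'$ denote $x$ with coordinate $0$ set to zero. We claim that, for every router, objective, noise realization, and $q\ge0$,

$$\|x_{q+1}'+k_q\mathbf e_{i_q}\|\le2\tau. \tag{16}$$

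Eq. (16) places every $|x_{q+1}^i|$, $i\in[K]$, outside $(\delta,1-\delta)$, and hence implies $\nabla f_j(x_{q+1})=\lambda x_{q+1}$. This gradient identity also holds at $x_0=0$.

Suppose that the identity holds through time $q$. By Eq. (14), each coordinate of $\lambda w$ is bounded through time $q+1$ by the noise magnitude in that coordinate. Therefore $\|w_{q+1}'\|\le\tau$ and $|w_q^0-w_{q-1}^0|\le\eta/\beta$. Since $v^0=0$ at all times,

$$|\beta(g_q^0-g_{q-1}^0)-k_q|=\beta\lambda|w_q^0-w_{q-1}^0|\le\eta\lambda\le\tau.$$

Eq. (13) now gives Eq. (16), which completes the induction. Thus the run on every $f_j$ equals the run on $\frac\lambda2\|x\|^2$.

**Losses.** Eq. (14) gives $\mathbb E(x_B^0)^2\le\eta/(4\lambda\beta^2)\le\tau/4$. Eq. (16) gives $\big|\|x_B'\|^2-|k_{B-1}|\big|\le5\tau$. Consequently,

$$\Big|\mathbb Ef_j(x_B)-\mathbb E\Big[|k_{B-1}|\Big(\frac\lambda2+h-2h\mathbf 1\{i_{B-1}=j\}\Big)\Big]\Big|\le3\lambda\tau.$$

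The pair $(k_{B-1},i_{B-1})$ does not depend on $j$. The average of $\mathcal E_B$ over $j$ is therefore at least $\frac12(\lambda/2+h-2h/K)-3\lambda\tau$. Applying the same display to the fixed methods shows that $\mathcal E_B^\star$ is within $3\lambda\tau$ of $\frac12(\lambda/2-h)$. By Eq. (11), choosing first $h$ and then $\tau$ proves Eq. (5).

### B.4 Persistent excitation

Let $\mathcal F_q$ be the history before $g_q$. In both constructions the query points are bounded, say $\|\phi_q\|\le\Phi$, and the noise covariance $\Sigma$ is positive definite. Under round robin, the conditional covariance of $x_{q+1}$ given $\mathcal F_q$ is $(CD_i)\Sigma(CD_i)^\top$, where $i=i_q$. The matrix $CD_i$ is either $\eta I$ or $\eta I+\beta\mathbf e_i\mathbf e_0^\top$, so it is invertible. These covariances are thus at least $sI$ for some $s>0$.

For a unit vector $(a,b)\in\mathbb R^d\times\mathbb R$ and $\bar x=\mathbb E[x_{q+1}\mid\mathcal F_q]$,

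$$\mathbb E[(a^\top x_{q+1}+b)^2\mid\mathcal F_q]\ge s\|a\|^2+(a^\top\bar x+b)^2.$$

The right side never vanishes. By compactness, it is at least some $c_0>0$ over all unit $(a,b)$ and all $\|\bar x\|\le\Phi$.

This is the hypothesis of Proposition 3 of Anonymous (2027), which applies because our runs coincide with quadratic runs. It gives $\sum_{q<m}\phi_q\phi_q^\top\succeq\frac12c_0(m-1)I$ except with probability at most $(d+1)\exp\{-c_0^2(m-1)/(32\Phi^4)\}$. This completes the proof of Theorem 2. □

### B.5 Gaussian noise

For $Z\sim\mathcal N(0,I_N/N)$, a unit vector $a$, and $0<\tau<1$, we use the standard bounds

$$\Pr\big(|\|Z\|^2-1|>\tau\big)\le2e^{-N\tau^2/8},\qquad\Pr\big(|\langle a,Z\rangle|>\tau\big)\le2e^{-N\tau^2/2}.$$

*Proof of Proposition 1.* Let $d=KN$ and split $x$ into blocks $x^1,\dots,x^K\in\mathbb R^N$. Define $f_j$ by Eq. (15), with block norms in place of absolute values. In a block of norm $t$, the Hessian eigenvalues are $\lambda+\psi_\pm''(t)$ and $\lambda+\psi_\pm'(t)/t$. The second is an average of the first over $[0,t]$, so both lie in $[\mu,L]$.

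Let $0<\tau\le\delta/3$. Use Eq. (12) from the zero state, with $Q_i$ the projection onto block $i$ and

$$\chi=0,\qquad\beta=\min\Big\{\frac{\mu}{24L^2},\frac{\tau}{2\lambda}\Big\},\qquad\eta=\frac{\lambda\beta^2\tau^2}{4K},\qquad\beta\xi_q\sim\mathcal N(0,I_d/N).$$

Lemma 5 applies, and $\mathbb E\|\xi_q\|^4\le3K^2/\beta^4$. All quantities that determine $\Gamma$ are therefore independent of $N$.

Let $\widetilde w_q$ solve Eq. (14) from zero. It is centered isotropic Gaussian with covariance at most $\tau^2I/(4d)$. Let $\Omega$ be the event that $\|\widetilde w_{q+1}\|\le\tau$ and $|\|\beta\xi_q^i\|-1|\le\tau$ for all $q<B$ and all $i$. This event depends only on the noise, and $\Pr(\Omega^c)\le2(K+1)Be^{-N\tau^2/8}$.

On $\Omega$, we show inductively that $w_q=\widetilde w_q$, $\|x_q\|\le2$, and $\nabla f_j(x_q)=\lambda x_q$. Given these at time $q$, Eqs. (13) and (14) yield $w_{q+1}=\widetilde w_{q+1}$ and

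$$\|x_{q+1}+\beta Q_{i_q}\xi_q\|\le\tau+2\beta\lambda\le2\tau.$$

Thus $x_{q+1}$ is within $3\tau\le\delta$ of a unit vector in block $i_q$, which closes the induction. On $\Omega$, the runs therefore coincide for all $j$, and

$$\big|f_j(x_B)-\big(\lambda/2+h-2h\mathbf 1\{i_{B-1}=j\}\big)\big|\le4\lambda\tau.$$

Since $0\le f_j(x)\le L\|x\|^2/2$, Lemma 3 and the Cauchy–Schwarz inequality bound the contribution of $\Omega^c$ to any expected loss by $\Gamma\Pr(\Omega^c)^{1/2}$. This tends to zero uniformly over $B\le e^{N\tau^2/16}$. Averaging over $j$ and applying Eq. (11) proves the claim, with $h$, $\tau$, and $N$ chosen in that order. □

*Proof of Proposition 2.* Fix a smooth function $\omega$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. Put $h=\epsilon/\|\omega''\|_\infty\le1$ and $\tau=h/10$, and define

$$f_\pm(x)=\tfrac12\|x\|^2\pm h\big(\omega(\|x^1\|)-\omega(\|x^2\|)\big).$$

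The radial calculation above gives $\|\nabla^2f_\pm-I\|_{\rm op}\le\epsilon$, and both functions have minimum $0$ at the origin. Assumption 1 holds with $\mu=1-\epsilon$, $L=1+\epsilon$, $\rho=3/4$, and $W$ independent of $N$.

Run a given router on $\frac12\|x\|^2$. Let $\Omega$ be the event that $|\|\xi_q^i\|^2-1|\le\tau$ and $|\langle x_q^i,\xi_q^i\rangle|\le\tau\|x_q^i\|$ for all $q<B$ and both blocks. Since $\xi_q$ is independent of $x_q$, we have $\Pr(\Omega^c)\le8Be^{-N\tau^2/8}$.

The selected block becomes $-\xi_q^i$, and the other block becomes $(x_q^i-\xi_q^i)/2$. On $\Omega$, a squared block norm $s\le1.1$ therefore moves to within $\tau$ of $1$ if the block is selected, and to within $\tau$ of $(s+1)/4$ otherwise. By induction, after every step the selected block has squared norm in $[0.9,1.1]$ and the other has squared norm at most $0.625$. Both norms lie where $\omega'=0$. Hence, on $\Omega$, the runs on $f_\pm$ equal the quadratic run.

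Put $m_B=(1-4^{-B})/3$. Both blocks obey $s^+\ge(s+1)/4-\tau$, so their final squared norms are at least $m_B-4\tau/3$. On $\Omega$, it follows that

$$\tfrac12\big(f_+(x_B)+f_-(x_B)\big)=\tfrac12\|x_B\|^2\ge\tfrac12(1+m_B)-2\tau.$$

Under a fixed method, on its own event $\Omega$, the unselected block ends with squared norm at most $m_B+4\tau/3$. Method $2$ on $f_+$ and method $1$ on $f_-$ then have loss at most $\frac12(1+m_B)+2\tau-h$.

As before, the exceptional events contribute $o(1)$ uniformly over $B\le e^{N\tau^2/16}$. The pseudo-regret averaged over the two objectives is thus at least $h-4\tau-o(1)$, which exceeds $h/2$ for large $N$. □
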